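# A Distribution-Free Law for the Impact of Adversarial Robustness on Accuracy Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class imbalance, adversarial robustness is known to increase accuracy disparity for Gaussian mixtures, while it can decrease disparity for Cauchy mixtures. We ask whether any data distribution lets robustness decrease disparity at every imbalance ratio. For two classes the answer is no, provided that the minority distribution is absolutely continuous with respect to the majority distribution. For every hypothesis class and every threat model, the disparity gap, integrated over the imbalance ratio $R$ against $dR/(1+R)$, equals a sum of three nonnegative costs of robustness. Even without absolute continuity, the integral of its negative part is at most $0.4639\ldots$, and this constant is sharp. We then show that a single majorization inequality characterizes the imbalance ratios at which standard and robust classifiers can reach each positive level of disparity. For more than two classes, an averaged law holds exactly when the imbalance profile has a unique most frequent class.

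## 1 Introduction

Adversarial robustness can cost standard accuracy (Tsipras et al., 2019), and the cost often falls unevenly on the classes (Benz et al., 2021; Xu et al., 2021). Hu et al. (2023) studied this effect as a function of the class imbalance ratio $R$. Their central object is the *accuracy disparity gap* $g(R)$: the disparity of the optimal robust classifier minus that of the optimal standard classifier, both evaluated on clean data. For linear classifiers they showed that $g(R)>0$ for all $R>1$ on a Gaussian mixture, whereas $g$ can be negative on a Cauchy mixture.

These findings suggest that the sign of the effect depends on the data, so that little can be said without a data model. However, they determine the sign one value of $R$ at a time. We study the curve $g$ as a whole. Can it be negative everywhere? If it cannot, what constrains it? We find that its values at different imbalance ratios are linked, and that the link requires no data model.

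**Our Contributions.**

- We prove an exact identity for the integral of $g$, valid for all distributions, hypothesis classes and threat models (Theorem 3.1). When the classes overlap, it gives
$$\int_{R_0}^\infty \frac{g(R)}{1+R}\,dR\ \ge\ 0\qquad\text{for every }R_0\ge1 .$$
Every reduction in disparity is therefore offset by an increase at larger imbalance ratios.

- We find the sharp universal bound on the total reduction in disparity that robustness can produce (Theorem 3.3). The total increase has no such bound.

- We give a necessary and sufficient condition on the imbalance ratios at which the two classifiers reach each positive level of disparity (Theorem 3.4). In particular, the weight $1/(1+R)$ cannot be replaced by one that decays faster.

- We treat multi-class classification, which Hu et al. left open. An averaged law holds for every imbalance profile with a unique largest class, and it fails for every other profile (Theorem 4.1).

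## 2 Preliminaries

**Problem setup.** The minority and majority classes have distributions $P^+$ and $P^-$ on a measurable space, and $R=\Pr(y=-1)/\Pr(y=+1)\ge1$. The hypothesis class $\mathcal H$ is any set of measurable classifiers that contains the constant ones. The adversary may move an example $(x,y)$ to any point of a set $U_y(x)\ni x$. The usual choice is an $\ell_p$ ball of radius $\varepsilon$.

We call $(P^\pm,\mathcal H,U)$ an *instance*, and we keep it fixed while $R$ varies. An instance is *overlapping* if $P^+\ll P^-$. This holds whenever both classes have densities and the majority density is positive, as for nondegenerate Gaussian and stable mixtures.

**Objective functions.** The class-wise standard and robust errors are
$$e_y(h)=P^y\big(h(x)\ne y\big),\qquad \bar e_y(h)=P^y\big(\exists x'\in U_y(x):h(x')\ne y\big),$$
where outer measure is used if necessary. Thus $e_y\le\bar e_y\le1$, and $e_y(h)=\bar e_y(h)$ for constant $h$. Our general bounds use nothing else about the adversary. Multiplying the population losses by $1+R$ gives
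$$L(h,R)=e_+(h)+R\,e_-(h),\qquad \bar L(h,R)=\bar e_+(h)+R\,\bar e_-(h).$$
Their infima over $\mathcal H$ are denoted by $\rho(R)$ and $\bar\rho(R)$. The constant classifier $-1$ shows that $0\le\rho\le\bar\rho\le1$.

We assume that for $R\ge1$ the infima are attained, by an *optimal standard classifier* $h_R$ and an *optimal robust classifier* $\bar h_R$. Ties may be broken in any way that makes the class-wise errors measurable in $R$.

**Accuracy disparity.** Following Hu et al. (2023), the disparity of $h$ is the signed quantity $AD(h)=e_+(h)-e_-(h)$. We write
$$D(R)=AD(h_R),\qquad \bar D(R)=AD(\bar h_R),\qquad g(R)=\bar D(R)-D(R).$$
Both disparities are measured on unperturbed data.

**Notation.** We write $z_+=\max(z,0)$, and $|E|$ denotes Lebesgue measure. Logarithms are natural.

## 3 Arbitrary Distributions: Robustness Implies Accuracy Disparity on Average

This section treats two classes. The proofs are in Appendix A.

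### 3.1 Main Results

Three nonnegative quantities measure the effect of the adversary:
$$\Delta(R)=\bar\rho(R)-\rho(R),\qquad C(R)=\frac{L(\bar h_R,R)-\rho(R)}{1+R},\qquad V(R)=\bar e_-(\bar h_R)-e_-(\bar h_R).$$
The first is the increase in the optimal loss. The second is the standard accuracy that the robust classifier gives up. The third is the fraction of the majority class that the robust classifier labels correctly but not robustly.

**Theorem 3.1.** *For every instance and all $1\le R_0<R_1<\infty$,*
$$\int_{R_0}^{R_1}\frac{g(R)}{1+R}\,dR=\Delta(R_0)-\Delta(R_1)+\int_{R_0}^{R_1}\big(C(R)+V(R)\big)\,dR. \tag{1}$$
*If the instance is overlapping, then*
$$\int_{R_0}^{\infty}\frac{g(R)}{1+R}\,dR=\Delta(R_0)+\int_{R_0}^{\infty}C(R)\,dR+\int_{R_0}^{\infty}V(R)\,dR\ \ge\ \Delta(R_0), \tag{2}$$
*where the value $+\infty$ is allowed.*

Suppose that the classes overlap and that the adversary raises the optimal loss at some ratio $R_0$. By (2), robustness then strictly increases disparity on a set of larger ratios of positive measure.

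Equation (1) also locates such ratios. Let $\mathrm{acc}^+(R_1)=1-e_+(h_{R_1})$ be the minority accuracy of the standard classifier. Since $\Delta(R_1)\le1-\rho(R_1)\le\mathrm{acc}^+(R_1)$,
$$\sup_{R_0\le R\le R_1}g(R)\ \ge\ \frac{\Delta(R_0)-\mathrm{acc}^+(R_1)}{\log(1+R_1)-\log(1+R_0)} .$$

**Remark 3.2.** The sets $U_y(x)$ may depend on the label. Thus (2) holds for every fixed pair of class-wise perturbation budgets, even if only the minority is attacked. Overlap cannot be dropped: Appendix A.1 gives a non-overlapping instance with $g=-1/4$ on $(1,2)$ and $g=0$ on $(2,\infty)$.

The next result bounds the reductions themselves, with or without overlap.

**Theorem 3.3.** *For every instance,*
$$\int_1^\infty\frac{(-g(R))_+}{1+R}\,dR\ \le\ \kappa:=\max_{X>0}\,X\log\Big(\frac12+\frac1X\Big)=0.4639\ldots$$
*The constant is best possible, even among overlapping instances on the real line.*

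On the scale $\log(1+R)$, the ratios at which robustness reduces disparity by at least $\gamma$ therefore have total length at most $\kappa/\gamma$.

### 3.2 An Illustrating Example

Let $P^\pm$ be standard Cauchy distributions centered at $\pm\theta$ on the line. Take linear classifiers and $0<\varepsilon<\theta$. Hu et al. (2023, Theorems 4.5 and 4.7) identify two regimes. The gap is negative when $\theta-\varepsilon$ is large relative to $R$, and it is zero when $R$ is large. Yet (2) gives
$$\int_1^\infty\frac{g(R)}{1+R}\,dR\ \ge\ \Delta(1)=\frac2\pi\big(\arctan\theta-\arctan(\theta-\varepsilon)\big)>0 .$$
There must be a third regime in which $g>0$, and it must outweigh the first.

Part of this regime can be seen directly. Let $S$ be the Cauchy survival function. Some threshold beats the constant classifier exactly when
$$R<R^*(\theta):=\max_t\frac{S(t-\theta)}{S(t+\theta)} .$$
The function $R^*$ is finite and strictly increasing. The robust problem is the standard problem with $\theta-\varepsilon$ in place of $\theta$. Hence for $R^*(\theta-\varepsilon)<R<R^*(\theta)$, the robust classifier is already constant and has disparity $1$, while the standard classifier is not.

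### 3.3 Connection to Majorization

To find all the constraints, we exchange the two axes. For a level $\delta\in(0,1)$, define the *onset ratio*
$$r(\delta)=\inf\{R_0\ge1:\ D(R)\ge\delta\text{ for all }R>R_0\},$$
and define $\bar r(\delta)$ from $\bar D$ in the same way. Both functions are nondecreasing. An inequality $\bar r(\delta)>r(\delta)$ means that robustness postpones disparity $\delta$ to a more severe imbalance.

**Theorem 3.4.** *Two nondecreasing functions $r,\bar r:(0,1)\to[1,\infty)$ agree almost everywhere with the onset ratios of some overlapping instance if and only if*
$$\frac1{1-\delta}\int_\delta^1\frac{1+\bar r(t)}{1+r(t)}\,dt\ \le\ 1\qquad\text{for every }\delta\in[0,1). \tag{3}$$
*When (3) holds, the instance can be chosen so that, for all $R>1$ and every way of breaking ties,*
$$|\{r<R\}|\le D(R)\le|\{r\le R\}|,\qquad |\{\bar r<R\}|\le \bar D(R)\le|\{\bar r\le R\}|. \tag{4}$$
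*If $r$ and $\bar r$ take finitely many values, it can be chosen with finitely supported distributions on some $\mathbb R^d$, linear classifiers, and an $\ell_p$ adversary, for any given $p\in[1,\infty]$.*

Condition (3) is a weak majorization. Robustness can postpone one level of disparity only by bringing higher levels forward, and every such exchange occurs in some instance. For example, $\bar r\equiv1$ and $r\equiv R_1$ give $g=1$ on $(1,R_1)$. The positive part of $g$ therefore obeys no bound like Theorem 3.3.

The theorem also shows that the inequality in (2) is sharp in two respects.

**Corollary 3.5.** *Let $\omega$ be continuous on $[1,\infty)$. If $\int_1^\infty g\,\omega\,dR\ge0$ for every overlapping instance in which $g$ has bounded support, then $(1+R)\,\omega(R)$ is nondecreasing. Moreover, the lower bound $\Delta(R_0)$ in (2) cannot be multiplied by any constant larger than one.*

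## 4 Beyond Two Classes: Long-Tailed and Step Imbalance

Consider $k$ classes with distributions $P^1,\dots,P^k$. Fix an *imbalance profile* $1=c_1\ge c_2\ge\dots\ge c_k=0$, and let the priors be
$$\pi_i=R^{c_i}/N,\qquad N=\sum_jR^{c_j}.$$
Then $R$ is the ratio of the largest prior to the smallest. Long-tailed benchmarks use $c_i=(k-i)/(k-1)$, while step imbalance has $c_i\in\{0,1\}$ (Buda et al., 2018; Cao et al., 2019).

Set $L(h,R)=\sum_iR^{c_i}e_i(h)$, and define $\bar L$, $\rho$, $\bar\rho$, $\Delta$, $h_R$ and $\bar h_R$ as before. We measure disparity by the slope of the least-squares regression of class accuracy on $c_y$:
$$AD_R(h)=\frac{\operatorname{Cov}_{y\sim\pi}\big(c_y,\,1-e_y(h)\big)}{\operatorname{Var}_{y\sim\pi}(c_y)} .$$
Under step imbalance, this is the mean accuracy of the large classes minus that of the small classes. Finally, put
$$g(R)=AD_R(\bar h_R)-AD_R(h_R),\qquad \omega_c(R)=\frac NR\operatorname{Var}_{y\sim\pi}(c_y).$$
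For $k=2$, these are the earlier gap and the weight $1/(1+R)$. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Fix an imbalance profile.*

*(i) If $c_1>c_2$, then every instance with $P^i\ll P^1$ for all $i$ satisfies*
$$\limsup_{R_1\to\infty}\int_{R_0}^{R_1}g(R)\,\omega_c(R)\,dR\ \ge\ \Delta(R_0)\qquad\text{for every }R_0\ge1 .$$

*(ii) If $c_1=c_2$, there is an instance on the real line, with mutually absolutely continuous classes, such that $g(R)<0$ for every $R>1$.*

In case (ii), no positive weight gives an averaged law. An adversary can confuse two equally large classes with each other, and the resulting loss of accuracy brings them closer to the small classes.

**Remark 4.2.** The law fails already for three Gaussians. Let $c=(1,1,0)$ and $P^i=\mathcal N(\theta_i,I)$, with $0<\|\theta_1-\theta_2\|_p\le\varepsilon$. If $\mathcal H$ contains the linear argmax rules, then
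$$\limsup_{R\to\infty}g(R)\le-\tfrac12\,\mathrm{TV}(P^1,P^2)<0 .$$

## 5 Related Work

**Robustness and fairness.** Benz et al. (2021) documented the uneven class-wise effect of adversarial training. Xu et al. (2021) explained it for balanced Gaussian classes of unequal variance. For imbalanced Gaussian classes, Dobriban et al. (2023) derived the optimal robust classifiers, and Cho et al. (2025) showed that robust training can raise the robust error of the minority. Zhang et al. (2026) rebalance a Gaussian model using class-wise budgets that depend on the imbalance ratio. Remark 3.2 shows that, for overlapping classes, some dependence on the ratio is necessary if disparity is to fall at every ratio.

*Comparison with the closest work.* We take the gap $g$, and the contrast between Gaussian and Cauchy data, from Hu et al. (2023). Their Gaussian theorem is pointwise in $R$ and is not implied by ours. Our results remove the restrictions on the distribution, the hypothesis class and the adversary. Theorem 3.4 shows why averaging is unavoidable in this generality.

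**Robustness for general distributions.** Pydi and Jog (2021) characterize the optimal adversarial risk under unequal priors. Li and Telgarsky (2023) construct a score that is adversarially optimal at all thresholds, in the spirit of Huber and Strassen (1973). These results concern the loss under attack, whereas $g$ concerns class-wise errors on clean data.

**Tools.** Our ingredients are classical. We use the envelope theorem (Milgrom and Segal, 2002) and the splitting of robust error into standard and boundary error (Zhang et al., 2019). We also use the duality between optimal risks and ROC curves (Blackwell, 1953; Reid and Williamson, 2011) and the description of majorization by transfers (Hardy et al., 1934). To our knowledge, the resulting laws for accuracy disparity are new, as is the realization of a transfer by an adversary.

## 6 Conclusion, Limitation and Future Directions

For two overlapping classes, robustness increases accuracy disparity on average over the imbalance ratio, by at least the amount by which the adversary raises the optimal loss. Reductions at particular ratios are possible. Their total is bounded by a sharp constant, and one majorization inequality describes the attainable onset ratios.

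**Limitation.** Our results concern population minimizers of the 0-1 loss, and we report no experiments. The increase that offsets a reduction may occur only at very large $R$. The multi-class theorem uses one particular measure of disparity and bounds a limit superior.

**Future directions.** It would be useful to have versions for finite samples and for convex surrogate losses. A multi-class analogue of Theorem 3.4 remains open.

## A Omitted Proofs from Section 3

Unless stated otherwise, the examples in both appendices use all Borel classifiers on the line and an adversary of radius $3$.

For two classes, call a point *positive* if the classifier equals $+1$ on its whole perturbation set, and *negative* if it equals $-1$ there. The *gain* of a classifier is
$$(\text{minority mass of positive points})-R\cdot(\text{majority mass of points that are not negative}).$$
Minimizing $\bar L$ is equivalent to maximizing the gain.

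### A.1 The Integral Identity

**Proof of Theorem 3.1.** The function $\rho$ is an infimum of affine functions with slopes in $[0,1]$, so it is Lipschitz. The affine function $L(h_R,\cdot)$ lies above $\rho$ and touches it at $R$. The same holds for $\bar L(\bar h_R,\cdot)$ and $\bar\rho$. Hence, for almost every $R>1$,
$$\rho'(R)=e_-(h_R),\qquad \bar\rho'(R)=\bar e_-(\bar h_R).$$
Every classifier satisfies $AD(h)=L(h,R)-(1+R)\,e_-(h)$. Therefore, almost everywhere,
$$\frac{g(R)}{1+R}=C(R)+e_-(h_R)-e_-(\bar h_R)=C(R)+V(R)-\Delta'(R).$$
Integration gives (1).

Now suppose that $P^+\ll P^-$. Since $\rho\le1$, we have $P^-(h_R=+1)\le1/R$. Absolute continuity gives $P^+(h_R=+1)\to0$, so $\rho(R)\ge e_+(h_R)\to1$. As $\rho\le\bar\rho\le1$, it follows that $\Delta(R)\to0$.

The function $\Delta'$ is integrable on $[1,\infty)$, because $\rho$ and $\bar\rho$ are monotone and bounded. Since $C$ and $V$ are nonnegative, we may let $R_1\to\infty$ in (1) to obtain (2). ∎

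**The example in Remark 3.2.** Let $P^+$ be uniform on $\{0,2\}$. Let $P^-$ have mass $1/4$ at $7$ and mass $3/4$ at $20$. The standard classifier makes no errors, so $D\equiv0$.

If $2$ is positive, then $7$ is not negative, and the best gain is $1-R/4$. Otherwise the best gain is $1/2$. This value requires $0$ to be positive and both $7$ and $20$ to be negative, so all four points receive their correct labels. Hence $g=0$ for $R>2$.

For $1<R<2$, the rule $\operatorname{sgn}(11-x)$ has gain $1-R/4$ and is optimal. Choosing it as $\bar h_R$ gives $g=-1/4$. ∎

### A.2 ROC Curves and the Upper Bounds

For $x\in[0,1]$, define
$$T(x)=\inf_{R>0}\{1-\rho(R)+Rx\},\qquad \bar T(x)=\inf_{R>0}\{1-\bar\rho(R)+Rx\}.$$
These functions are concave, nondecreasing and upper semicontinuous. They are therefore continuous, and in fact absolutely continuous. They satisfy $0\le\bar T\le T\le1$, and the constant classifier $+1$ gives $T(1)=1$.

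The function $m(x)=1-x-T(x)$ decreases strictly from $1-T(0)$ to $-1$.

**Lemma A.1.** *Put $a(R)=e_-(h_R)$ and $\bar a(R)=\bar e_-(\bar h_R)$. For $R\ge1$, the number $R$ is a supergradient of $T$ at $a(R)$ and of $\bar T$ at $\bar a(R)$. Moreover,*
$$D(R)=m(a(R)),\qquad \bar D(R)\ge m(\bar a(R)).$$

*Proof.* By the definition of $\rho$, every $h\in\mathcal H$ satisfies $1-e_+(h)\le T(e_-(h))$. Equivalently, $AD(h)\ge m(e_-(h))$. For $h_R$, we also have
$$T(x)\le1-\rho(R)+Rx=1-e_+(h_R)+R\,(x-a(R))\qquad\text{for all }x.$$
Thus $T(a(R))=1-e_+(h_R)$, and $R$ is a supergradient at $a(R)$. This gives the formula for $D$. The same argument with robust errors gives the supergradient of $\bar T$. Finally, $\bar D(R)\ge m(e_-(\bar h_R))\ge m(\bar a(R))$, because $m$ is decreasing. ∎

**Proof of Theorem 3.3.** By Lemma A.1,
$$(-g(R))_+\le\int_0^1\mathbf 1\{a(R)<x<\bar a(R)\}\,\big(1+T'(x)\big)\,dx .$$
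At a point $x$ where both derivatives exist, $a(R)<x<\bar a(R)$ implies $T'(x)\le R\le\bar T'(x)$. Put
$$u=1+\max(1,T'),\qquad v=1+\bar T',\qquad E=\{x:v(x)>u(x)\}.$$
Tonelli's theorem gives
$$\int_1^\infty\frac{(-g(R))_+}{1+R}\,dR\le\int_Eu\log\frac vu\,dx .$$
If $|E|=0$, we are done. Otherwise, let $X=\int_Eu$ and $Y=\int_Ev$. Then $X\ge2|E|$ and $Y\le|E|+1\le X/2+1$. By Jensen's inequality, the last integral is at most
$$X\log\frac YX\le X\log\Big(\frac12+\frac1X\Big)\le\kappa .$$

For sharpness, let $2\alpha\approx0.604$ be the maximizer in the definition of $\kappa$. On the points $0,2,20$, take
$$P^+=(1-\alpha,\ \alpha,\ 0),\qquad P^-=(\eta,\ \alpha,\ 1-\alpha-\eta),$$
with $\eta>0$ small. Let $1<R<1/(\alpha+\eta)$. The standard optimum labels the three points $(+,-,-)$.

If either $0$ or $2$ is positive, then neither is negative. The largest gain is therefore $1-R(\alpha+\eta)>0$, and it requires the labels $(+,+,-)$. Thus $g=-2\alpha$ on this interval, and the integral is at least
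$$2\alpha\log\Big(\frac12+\frac1{2(\alpha+\eta)}\Big).$$
This tends to $\kappa$ as $\eta\to0$. ∎

**Proof of necessity in Theorem 3.4.** Overlap gives $\rho(R)\to1$, so $T(0)=\bar T(0)=0$ and $m(0)=1$. Let $x\in(0,1)$ be a point where both derivatives exist. For $R\ge1$, Lemma A.1 gives three implications:

- If $R>T'(x)$, then $a(R)<x$ and $D(R)>m(x)$.
- If $R<T'(x)$, then $a(R)>x$ and $D(R)<m(x)$.
- If $R>\bar T'(x)$, then $\bar a(R)<x$ and $\bar D(R)>m(x)$.

Whenever $m(x)>0$, it follows that
$$r(m(x))=\max(1,T'(x)),\qquad \bar r(m(x))\le\max(1,\bar T'(x)).$$
Write $\delta=m(x_0)$. The substitution $t=m(x)$ yields
$$\int_\delta^1\frac{1+\bar r}{1+r}\,dt\le\int_0^{x_0}\frac{1+\max(1,\bar T')}{1+\max(1,T')}\,(1+T')\,dx .$$
Choose $x_1\in[0,x_0]$ so that $\bar T'>1$ almost everywhere on $(0,x_1)$ and $\bar T'\le1$ almost everywhere on $(x_1,x_0)$. The integrand is at most $1+\bar T'$ on the first interval and at most $1+T'$ on the second. The integral is therefore at most
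$$x_0+\bar T(x_1)+T(x_0)-T(x_1)\le x_0+T(x_0)=1-\delta .\qquad∎$$

### A.3 Realizing Every Admissible Pair

The following three-point configuration performs one transfer. It lowers the ratio at which two points switch to the majority label, and it raises the ratio at which the third point does so.

**Lemma A.2.** *Let $0<\mu<\bar\mu\le\bar\lambda<\lambda$ and $a,b>0$ satisfy $(\lambda-\bar\lambda)\,a=(\bar\mu-\mu)\,b$. Place the following masses on the line.*

| Point | $0$ | $2$ | $7$ |
|---|---|---|---|
| Majority mass | $a\bar\lambda/\lambda$ | $a(1-\bar\lambda/\lambda)$ | $b$ |
| Minority mass | $a\bar\lambda$ | $a(\lambda-\bar\lambda)$ | $\mu b$ |

*Every standard optimum labels $0$ and $2$ by the sign of $\lambda-R$, and labels $7$ by the sign of $\mu-R$, whenever the relevant difference is nonzero. Every robust optimum does the same with $\bar\lambda,\bar\mu$ in place of $\lambda,\mu$. Both optima are attained among the rules $\operatorname{sgn}(t-x)$ with $t\in\{-4,\,3.5,\,11\}$.*

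*Proof.* The likelihood ratios at the three points are $\lambda,\lambda,\mu$. This proves the claims about the standard problem.

The three listed rules have gains
$$G_0=0,\qquad G_1=(\bar\lambda-R)\,a,\qquad G_2=(\lambda-R)\,a+(\mu-R)\,b=G_1+(\bar\mu-R)\,b .$$
To bound the gain of an arbitrary classifier, we use two facts. The point $2$ lies in the perturbation set of $0$, and the perturbation sets of $2$ and $7$ intersect.

*Case 1: $2$ is positive.* No point is negative. The gain is at most $G_2$, with equality only if all three points are positive.

*Case 2: $0$ is positive and $2$ is not.* Both points have label $+1$, and together they contribute exactly $G_1$. If $7$ is negative, the gain is $G_1$. Otherwise it is at most $G_1+(\mu-R)\,b<G_2$.

*Case 3: neither $0$ nor $2$ is positive.* If $7$ is not positive, the gain is at most $0$, with equality only if all three points are negative. If $7$ is positive, then $2$ is not negative. The gain is then strictly less than $(\mu-R)\,b$, which is at most $\max(G_0,G_2)$.

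So every robust optimum labels the points as one of the three rules with maximal gain does. The difference $G_1-G_0$ has the sign of $\bar\lambda-R$, and $G_2-G_1$ has the sign of $\bar\mu-R$. Since $\bar\mu\le\bar\lambda$, the claim follows. ∎

**Proof of sufficiency in Theorem 3.4.** Put $q=1/(1+r)$ and $w=(1+\bar r)/(1+r)$, so that $1-w=(r-\bar r)\,q$.

*Step 1: completing the masses.* Let
$$\beta=\int_0^1rq\,dt\in[\tfrac12,1),\qquad \zeta=\int_0^1(1-w)\,dt .$$
Condition (3) gives $\zeta\ge0$. Since $\bar r\ge1$, we also have $\zeta\le\int_0^1(r-1)\,q\,dt=2\beta-1$. Extend the functions to $(-1,0]$ by the constants
$$r=\frac{1-\beta}\beta,\qquad \bar r=\frac{1-\beta+\zeta}\beta .$$
On this interval, $0<r\le\bar r\le1$, $q=\beta$ and $w=1+\zeta$. The extended functions $r,\bar r$ are nondecreasing, and
$$\int_{-1}^1q\,dt=\int_{-1}^1rq\,dt=1,\qquad \int_\delta^1(1-w)\,dt\ge0\quad(-1\le\delta<1).$$
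The last inequality is an equality at $\delta=-1$.

*Step 2: matching the levels.* Define the measures $\sigma=(1-w)_+\,dt$ and $\tau=(w-1)_+\,dt$ on $(-1,1)$. They are atomless and have equal total mass. They also satisfy $\tau((t,1))\le\sigma((t,1))$ for all $t$. The monotone rearrangement
$$\phi(t)=\inf\{u\in(-1,1):\ \tau((u,1))\le\sigma((t,1))\}$$
therefore pushes $\sigma$ forward to $\tau$ and satisfies $\phi(t)\le t$. In particular, $w(\phi(t))>1$ for almost every $t$ with $w(t)<1$.

*Step 3: the instance.* Use the space $\mathbb R\times(-1,1)$ and all Borel classifiers. Let the adversary move the first coordinate by at most $3$. We specify masses on each fiber $\mathbb R\times\{t\}$ and integrate them against $dt$.

- If $w(t)=1$, place a single point at $0$, with majority mass $q(t)$ and minority mass $r(t)\,q(t)$. Assign it the *level* $t$.
- If $w(t)<1$, place the configuration of Lemma A.2 with
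$$\lambda=r(t),\quad\bar\lambda=\bar r(t),\quad\mu=r(\phi(t)),\quad\bar\mu=\bar r(\phi(t)),\quad a=q(t),\quad b=\frac{1-w(t)}{\bar\mu-\mu}.$$
Assign level $t$ to the points $0$ and $2$, and level $\phi(t)$ to the point $7$. By Step 2 and the monotonicity of $\bar r$, the hypotheses of the lemma hold for almost every such $t$.
- Leave all remaining fibers empty.

The image of $b\,dt$ under $\phi$ is $\tau(du)/(\bar r(u)-r(u))$, which equals $q(u)\,du$ on $\{w>1\}$. Thus every level $u$ carries majority mass $q(u)\,du$ and minority mass $r(u)\,q(u)\,du$, for a total of $du$. By Step 1, $P^+$ and $P^-$ are probability measures. They are mutually absolutely continuous.

Both losses are integrals of losses on the fibers, and the optimal threshold on a fiber can be chosen measurably in $t$. So optimal classifiers exist, and each of them is optimal on almost every fiber. By Lemma A.2, a standard optimum labels almost every level $u$ by the sign of $r(u)-R$, whenever this is nonzero. A robust optimum does the same with $\bar r(u)-R$.

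Every classifier satisfies
$$AD(h)=P^+(h=-1)+P^-(h=-1)-1 .$$
For $R>1$, the levels in $(-1,0]$ receive label $-1$, and their mass cancels the last term. This proves (4). It follows that the onset ratios equal $r$ and $\bar r$ at their continuity points.

*Step 4: finitely many values.* In this case the fibers have finitely many types. Lemma A.2 is unaffected by scaling all masses, so we may merge the fibers of each type. This leaves $n$ configurations, some of which may be single points.

Embed the point $x$ of configuration $j$ as $(x,M\mathbf u_j)\in\mathbb R^{1+n}$, where $\mathbf u_j$ is the $j$th unit vector. Use $\ell_p$ balls of radius $3$. The two geometric facts used in Lemma A.2 still hold, so its upper bounds on the gain, and their equality conditions, remain valid.

Given $t_1,\dots,t_n\in\{-4,3.5,11\}$, consider the linear rule
$$(x,z)\mapsto\operatorname{sgn}\Big(\sum_jt_jz_j/M-x\Big).$$
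On configuration $j$ its score is $t_j-x$. Every point that the corresponding threshold rule makes positive or negative has $|t_j-x|\ge3.5$. For large $M$, the dual norm of the weight vector is below $7/6$, so these points remain positive or negative. Linear classifiers therefore attain the optimum on all configurations simultaneously, for both losses, and (4) follows as before. ∎

**Proof of Corollary 3.5.** Fix $1<R_1<R_2$ and a small $\eta>0$. Put
$$R_1'=R_1+\eta(1+R_1),\qquad R_2'=R_2-\eta(1+R_2).$$
Let $(r,\bar r)$ equal $(R_1,R_1')$ on $(0,\frac12]$ and $(R_2,R_2')$ on $(\frac12,1)$. Condition (3) holds. Apart from finitely many points, the instance constructed above has $g=-\frac12$ on $(R_1,R_1')$, $g=\frac12$ on $(R_2',R_2)$, and $g=0$ elsewhere. Hence
$$\int_1^\infty g\,\omega\,dR=\frac\eta2\big[(1+R_2)\,\omega(R_2)-(1+R_1)\,\omega(R_1)\big]+o(\eta).$$
Letting $\eta\to0$ proves the first claim.

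For the second claim, take $R_1'<R_0<R_2'$. This instance has one three-point configuration, with $a=1/(2(1+R_2))$. Lemma A.2 gives $\Delta(R_0)=(R_2-R_2')\,a=\eta/2$. The left side of (2) equals $-\frac12\log(1-\eta)$. The ratio of these two quantities tends to $1$ as $\eta\to0$. ∎

## B Omitted Proofs from Section 4

With more than two classes, $\Delta(R)$ need not tend to zero, so we cannot simply discard the boundary term. We show instead that a violation of the theorem would force $\Delta$ to grow faster than overlap permits.

**Proof of Theorem 4.1(i).** Regard all quantities as functions of $s=\log R$, and put $s_0=\log R_0$. Write
$$n_i=e^{c_is},\qquad \bar c=\sum_i\pi_ic_i,\qquad d_i=e_i(\bar h_R)-e_i(h_R),\qquad V_i=\bar e_i(\bar h_R)-e_i(\bar h_R).$$
Then $V_i\ge0$ and $\Delta=\sum_in_i(d_i+V_i)$. The optimality of $h_R$ gives $\sum_in_id_i\ge0$.

*Step 1: a differential identity.* The functions $\rho$ and $\bar\rho$ are locally Lipschitz. The touching argument of Appendix A.1 gives $\Delta'=\sum_ic_in_i(d_i+V_i)$ almost everywhere. Let
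$$F(s)=\int_{R_0}^{e^s}g\,\omega_c\,dR,\qquad G=F+\Delta .$$
By the definitions of $g$ and $\omega_c$, we have $F'=\sum_in_i(\bar c-c_i)\,d_i$. Hence, for any real $b$ and almost every $s$,
$$G'=b\,\Delta+(\bar c-b)\sum_in_id_i+\sum_i(c_i-b)\,n_iV_i . \tag{5}$$
Taking $b=0$ shows that $G$ is nondecreasing. Thus $G\ge\Delta(s_0)$.

*Step 2: consequences of overlap.* The constant classifier $1$ gives $\rho\le\bar\rho\le\sum_{i\ge2}n_i$. This sum is $o(n_1)$, because $c_2<1$. So the standard errors of both $h_R$ and $\bar h_R$ on class $1$ tend to $0$.

Since $P^i\ll P^1$, their standard errors on every class $i\ge2$ tend to $1$. In particular, $\rho\ge(1-o(1))\sum_{i\ge2}n_i$. We conclude that
$$V_i\to0\quad(i\ge2),\qquad \Delta=o(e^{c_2s}). \tag{6}$$
We also have $\bar c\to1$.

*Step 3: a growth argument.* Suppose, for a contradiction, that $\limsup F<\Delta(s_0)$. Then $F\le K$ for some constant $K\ge0$, and hence $\Delta\ge G-K$. Step 1 also gives $\liminf\Delta>0$.

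Let $0=b_0<\dots<b_J=c_2$ be the distinct values among $c_2,\dots,c_k$. We prove by induction on $j$ that
$$\liminf_{s\to\infty}\,e^{-b_js}\Delta(s)>0 . \tag{7}$$
The case $j=0$ has just been shown. Assume (7) for $j-1$, and take $b=b_j<1$ in (5).

For large $s$, the middle term of (5) is nonnegative. The negative terms of the last sum have $c_i\le b_{j-1}$. By (6),
$$G'\ge b\,\Delta-o(e^{b_{j-1}s}). \tag{8}$$
The induction hypothesis turns this into $G'\ge(b-o(1))\,\Delta$. Since $\liminf\Delta>0$, we get $G\to\infty$. Using $\Delta\ge G-K$, we then get $G'\ge(b-o(1))\,G$.

Fix $b'\in(b_{j-1},b)$. It follows that $G\ge e^{b's}$ for large $s$. Dividing (8) by $G$, and using $\Delta\ge G-K$ again, gives
$$(\log G)'\ge b-O\big(e^{-(b'-b_{j-1})s}\big).$$
The error term is integrable, so $\liminf e^{-bs}G>0$. Since $\Delta\ge G-K$, this proves (7) for $j$.

For $j=J$, statement (7) contradicts (6). ∎

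**Proof of Theorem 4.1(ii).** On the points $0$ and $2$, take $P^1=(\frac34,\frac14)$, $P^2=(\frac14,\frac34)$, and $P^i=(\frac12,\frac12)$ for $i\ge3$. Let $R>1$.

The standard optimum assigns the two points to classes $1$ and $2$. These classes each have accuracy $3/4$, and all other classes have accuracy $0$.

An example of class $i$ can be robustly correct only if $h(0)=h(2)=i$. So every robust optimum assigns both points to a single class $i$ with $c_i=1$. That class has accuracy $1$, and all other classes have accuracy $0$. With $\bar c=\sum_i\pi_ic_i<1$, we obtain
$$g(R)=\frac{\pi_1\,(1-\bar c)\,(1-\frac32)}{\operatorname{Var}_{y\sim\pi}(c_y)}<0 .\qquad∎$$

**Proof of Remark 4.2.** Write $\mathrm{acc}_i=1-e_i$. For this profile, $AD_R=\frac12(\mathrm{acc}_1+\mathrm{acc}_2)-\mathrm{acc}_3$.

Draw $x_1\sim P^1$ and put $x_2=x_1+\theta_2-\theta_1$, so that $x_2\sim P^2$. Each of these points lies in the perturbation set of the other. The following three events are therefore disjoint:

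- $\bar h_R$ is robustly correct at $x_1$.
- $\bar h_R$ is robustly correct at $x_2$.
- $\bar h_R$ is correct at both unperturbed points.

Comparison with a constant classifier shows that the first two events have total probability at least $1-1/R$. The third then has probability at most $1/R$. Hence $\mathrm{acc}_1+\mathrm{acc}_2\le1+1/R$ for $\bar h_R$, and $\limsup AD_R(\bar h_R)\le\frac12$.

The class $\mathcal H$ contains a Bayes classifier, so $h_R$ is Bayes optimal. Comparison with the Bayes rule for the first two classes gives
$$\mathrm{acc}_1+\mathrm{acc}_2\ge1+\mathrm{TV}(P^1,P^2)-1/R .$$
Relabeling the set $\{h_R=3\}$ as class $1$ cannot lower the loss, so $R\,P^1(h_R=3)\le1$. Absolute continuity gives $\mathrm{acc}_3\to0$. Thus $\liminf AD_R(h_R)\ge\frac12+\frac12\mathrm{TV}(P^1,P^2)$, and the claim follows. ∎
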